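# Beyond the Square-Root Rate in Zeroth-Order Federated Tuning: Optimal Dimension-Free Convergence from the Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods let federated clients tune a large model with forward passes only. For $N$ clients, $H$ local iterations and $T$ rounds, Ling et al. stated the rate $O(r^{3/2}(NHT)^{-1/2})$ for the squared gradient norm of FedMeZO, where $r$ is the effective rank of a matrix that dominates the Hessian. Later work reduced $r^{3/2}$ to $r^{1/2}$ but kept the exponent $1/2$. We improve this exponent and determine its optimal value. Suppose that the matrix bounds the Hessian from both sides, that its normalized eigenvalues are at most $(r/j)^\alpha$, and that the sample losses have low effective rank in mean square. Then a variance-reduced form of FedMeZO converges on nonconvex, heterogeneous problems at the rate

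$$O\Big(\frac1T+\Big(\frac{r}{NHT}\Big)^{\frac{2\alpha}{3\alpha+1}}\Big),$$

uniformly in the number of parameters. For a general spectrum, the cost is bounded through a log-determinant. We prove a matching lower bound for every $\alpha\ge1$, valid for all randomized algorithms, including those that take local steps and reuse samples.

## 1 Introduction

Federated learning adapts a shared model to data that clients keep private. For a large language model, the memory needed for backpropagation can exceed what a client has. The zeroth-order method MeZO [2] avoids this cost by estimating the gradient from loss values along a random direction. Ling et al. [1] combined it with federated averaging to obtain FedMeZO.

Classical zeroth-order rates deteriorate with the dimension $d$. The main result of [1] replaces $d$ by an effective rank $r$, giving the rate $O(r^{3/2}(NHT)^{-1/2})$. The best later dimension-free guarantees that we know of have leading term $O(\sqrt{r/(NHT)})$ [3, 4]. Variance reduction can raise the exponent from $1/2$ to $2/3$, but its known zeroth-order analyses pay for $d$ [12]. This leaves three questions.

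(**Q1**) Can a dimension-free rate be faster than $T^{-1/2}$? (**Q2**) Which property of the Hessian decides this? (**Q3**) What is the best rate available to any federated zeroth-order algorithm?

The obstacle is that a variance-reduced estimate keeps its error for many steps. The squared norm of this error is proportional to $d$, and the iterates become correlated with it. Existing effective-rank arguments need a fresh error at each step. We show that the effect of the correlation is controlled by a log-determinant that does not involve $d$.

Our contributions are as follows.

- **A faster rate.** We bound the convergence of a variance-reduced FedMeZO in terms of the whole Hessian spectrum. Under eigenvalue decay of order $\alpha$, the exponent is $2\alpha/(3\alpha+1)$. It exceeds $1/2$ for every $\alpha>1$ and tends to $2/3$.
- **Optimality.** The number of loss evaluations is optimal in the effective rank, smoothness, initial gap, noise and accuracy, up to a constant depending on $\alpha$. The number of rounds is also optimal once $r$ exceeds a squared logarithm.
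- **The limit of the effective rank.** Under the hypotheses of [1] alone, no algorithm improves on $\sqrt{r/(NHT)}$ uniformly in $d$. A faster rate therefore requires more information than the effective rank.

## 2 Preliminaries

### 2.1 Background and Related Works

**Zeroth-Order Optimization under Low Effective Rank.** Effective-rank analyses go back to Malladi et al. [2] and Yue et al. [8]. In the federated setting, DeComFL [3] obtains the $\sqrt r$ dependence with one local step, and HiSo [4] extends the analysis to several. Related analyses appear in [5, 6]. Li et al. [3] also report a sign error in the proof in [1]; nothing below relies on that proof. For a single objective, Akiyama [9] needs only a pointwise trace-norm bound, and Peng et al. [10] determine the randomized complexity with exact values under a trace bound.

**Variance Reduction.** Our recursive estimator is that of SARAH [11] and SPIDER [12]. The latter paper includes a zeroth-order version that uses $O(d\epsilon^{-3})$ evaluations. Gautam et al. [13] apply variance reduction to MeZO, and Patel et al. [14] study it in first-order federated optimization. Our contribution on this side is the dimension-free analysis.

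**Lower Bounds.** Chains of hidden directions underlie the first-order bounds of [15, 16]. Zeroth-order bounds that multiply a dimension cost by an accuracy cost were proved on balls by Zhang et al. [17] and on $\mathbb R^d$ by Xia and Yuan [18]. As in [18], we attach an estimation problem to each stage of a chain. Their chain needs more dimensions than stages, which a decaying spectrum does not provide, so ours reuses its coordinates. Long chains in fixed dimension are known for exact first-order oracles [19, 20]. We give a self-contained construction that also accommodates noise and a prescribed spectrum.

### 2.2 Problem Formulation

We write $\|x\|_A^2=x^\top Ax$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

**Federated Learning.** The objective is

$$f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\theta,\xi),\qquad \theta\in\mathbb R^d .$$

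In each of $T$ rounds, a client may evaluate its sample losses $4H$ times. It may do so adaptively, at arbitrary points, and on new or earlier samples. All information may be shared between rounds. The goal is an output $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$.

**Zeroth-Order Optimization.** A *probe* of client $i$ is a fresh independent pair $z\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal D_i$. It defines the estimator

$$\widetilde\nabla F_i(\theta)=\frac{F_i(\theta+\mu z,\xi)-F_i(\theta-\mu z,\xi)}{2\mu}\,z .$$

**The FedMeZO-VR Algorithm.** The algorithm runs $S$ epochs. Every client draws $H$ probes per round. An epoch that starts at $\theta_0$ has two parts.

1. *Anchor.* For $q$ rounds, the clients evaluate their probes at $\theta_0$. Let $v_0$ be the average of the $qNH$ estimators, and set $\theta_1=\theta_0-\eta v_0$.
2. *Tracking.* For $k=1,\dots,q-1$, one round computes
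$$v_k=v_{k-1}+\frac1{NH}\sum_{\text{probes}}\big(\widetilde\nabla F_i(\theta_k)-\widetilde\nabla F_i(\theta_{k-1})\big),\qquad \theta_{k+1}=\theta_k-\eta v_k,$$
where the same probe is used at both points.

The next epoch starts at $\theta_q$. The output is chosen uniformly from the points $\theta_0,\dots,\theta_{q-1}$ of all epochs. At most $2qS$ rounds are used.

Clients spend their local iterations on probes and do not move a local model. They store one extra vector, $v_k$. With shared seeds, as in [3, 24], each uploads $H$ scalars per round.

### 2.3 Lemmas and Assumptions

**Assumption 1 (Gap, Smoothness and Noise).** The initial point satisfies $f(\theta^{\rm init})-\inf f\le\Delta$. Every $F_i(\cdot,\xi)$ is $C^2$ and $L$-smooth. For some $\kappa\ge1$, some $\sigma>0$ and all $\theta$,

$$\frac1N\sum_i\mathbb E\|\nabla F_i(\theta,\xi)\|^2\le\kappa\|\nabla f(\theta)\|^2+\sigma^2 .$$

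The noise and heterogeneity assumptions of [1] give this inequality with $\kappa=c_g(1+c_h)$ and $\sigma^2=\sigma_g^2+c_g\sigma_h^2$. The i.i.d. case has $c_h=\sigma_h=0$, so we treat both cases together.

**Assumption 2 (Low Effective Rank).** There are $r\ge1$ and a matrix $0\preceq\mathcal H\preceq LI$ with $\operatorname{tr}\mathcal H\le rL$ such that $-\mathcal H\preceq\nabla^2f(\theta)\preceq\mathcal H$ for all $\theta$.

**Assumption 3 (Low Effective Rank in Mean Square).** There is a matrix $0\preceq\mathcal M\preceq LI$ with $\operatorname{tr}\mathcal M\le rL$ such that, for all $\theta$,

$$\frac1N\sum_i\mathbb E\big[(\nabla^2F_i(\theta,\xi))^2\big]\preceq L\mathcal M .$$

These conditions are stronger than the local, one-sided condition of [1]. Assumption 2 is the form used in DPZero [7]. Assumption 3 is the effective-rank form of the mean-square smoothness on which variance reduction relies. They hold in the following two situations.

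- Each sample satisfies $-\mathcal H_{i,\xi}\preceq\nabla^2F_i(\cdot,\xi)\preceq\mathcal H_{i,\xi}\preceq LI$, and the average trace of $\mathcal H_{i,\xi}$ is at most $rL$. Then $(\nabla^2F_i)^2\preceq L\mathcal H_{i,\xi}$, and the average matrix serves as both $\mathcal H$ and $\mathcal M$.
- The sample losses are convex and $\nabla^2f\preceq\mathcal H$ everywhere. Then $(\nabla^2F_i)^2\preceq L\nabla^2F_i$, and we may take $\mathcal M=\mathcal H$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathcal H$. Our bounds depend on

$$\Gamma(u)=r+\log\det(I+u\mathcal H/L),\qquad u\ge1 .$$

The algorithm needs only an upper bound on this number, and does not need $\mathcal H$ or $\mathcal M$.

The following lemma is the main tool. It allows the displacement $w$ to depend arbitrarily on the noise $M$.

**Lemma 2.1 (Gradient–Noise Correlation).** Let Assumption 2 hold. Fix $\theta$ and $\lambda>0$. Put $\gamma=1+\log\det(I+\mathcal H/\lambda)$ and $A=\min\{\mathcal H/\lambda,I\}$, with the minimum taken eigenvalue by eigenvalue.

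Let $M=\sum_{l=1}^nc_l\tilde z_l$. Assume that, for some filtration, $c_l$ is $\mathcal F_{l-1}$-measurable, $\tilde z_l$ is $\mathcal F_l$-measurable, and given $\mathcal F_{l-1}$ the vector $\tilde z_l$ is centered Gaussian with covariance at most $I$. Then, for every square-integrable random vector $w$, the gradient $g=\nabla f(\theta+w)$ satisfies

$$\mathbb E\langle g,M\rangle\le\tfrac18\mathbb E\|g\|^2+C\lambda^2\,\mathbb E\|w\|_A^2+C\gamma\,\mathbb E\sum_lc_l^2 .$$

## 3 Main Results

### 3.1 Convergence Analysis

The parameter $u=q\eta L$ is the length of an epoch, measured in gradient steps of size $1/L$.

**Theorem 3.1 (Epochwise Loss Descent).** Let Assumptions 1–3 hold and let $u\ge1$. Suppose that

$$q\ge C\max\Big\{u,\ \frac{\Gamma(u)\,u(u+\kappa)}{NH}\Big\},\qquad \eta=\frac{u}{qL}.\tag{1}$$

Then, conditionally on its starting point, each epoch satisfies

$$\mathbb Ef(\theta_q)\le f(\theta_0)-\frac{u}{4L}\cdot\frac1q\sum_{k<q}\mathbb E\|\nabla f(\theta_k)\|^2+\frac{Cu}{L}\Big(\frac{\Gamma(u)\sigma^2}{qNH}+\mu^2L^2q^2d^3\Big).$$

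The dimension enters only through the finite-difference error, which can be made as small as desired by decreasing $\mu$. Summing over epochs gives a global guarantee. Put $\epsilon_0=\min\{\sigma/\kappa,\ L\Delta/\sigma\}$.

**Corollary 3.2 (Global Convergence).** Under Assumptions 1–3, for any $1\le u\le L\Delta/\epsilon^2$, FedMeZO-VR with suitable parameters achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ in

$$T\lesssim\frac{L\Delta}{\epsilon^2}\Big[1+\frac{\Gamma(u)}{NH}\Big(u+\kappa+\frac{\sigma^2}{u\epsilon^2}\Big)\Big]\tag{2}$$

rounds. In particular, for $\epsilon\le\epsilon_0$,

$$T\lesssim\frac{L\Delta}{\epsilon^2}+\frac{\Gamma(\sigma/\epsilon)\,L\Delta\,\sigma}{NH\,\epsilon^3}.\tag{3}$$

Since $\Gamma(u)\le2ru$, the last term is never worse than the known order $rL\Delta\sigma^2/(NH\epsilon^4)$. If the eigenvalues are bounded by any fixed summable sequence, dominated convergence gives $\Gamma(u)=o(u)$. The rate is then $o(T^{-1/2})$ uniformly in $d$, which answers **Q1**.

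For an explicit rate, consider the condition

$$\lambda_j\le L(r/j)^\alpha\quad\text{for all }j.\tag{4}$$

When $\alpha=1$, it already follows from Assumption 2.

**Corollary 3.3 (Convergence Rate).** Let Assumptions 1–3 and (4) hold with $\alpha\ge1$. With suitable parameters, $T$ rounds of FedMeZO-VR give

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le C_\alpha\Big[\frac{L\Delta}{T}+\sigma^2\Big(\frac{rL\Delta}{\sigma^2NHT}\Big)^{\frac{2\alpha}{3\alpha+1}}\Big]\tag{5}$$

whenever the right side is at most $\epsilon_0^2$. The constant $C_\alpha$ depends only on $\alpha$.

### 3.2 Lower Bounds

The next theorem applies to every randomized algorithm in the model of Section 2.2, even one that knows $\mathcal H$.

**Theorem 3.4 (Lower Bounds for a Given Spectrum).** Fix $\mathcal H\succeq0$ with $\lambda_1=L$ and $\operatorname{tr}\mathcal H\le rL$. Let $k\le d$, $0<\ell\le\lambda_k$ and $\epsilon\le c\min\{\sigma,\sqrt{\ell\Delta}\}$. Suppose that an algorithm achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–3 with this $\mathcal H$ and $\kappa=1$.

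(a) If $\ell\le L\epsilon/\sigma$ and $k\ge C\log^2(L\Delta\sigma/\epsilon^3)$, then
$$NHT\ge c\,\frac{k\ell\Delta\sigma^2}{\epsilon^4}.$$
This holds already for identical clients.

(b) If $N\ge2$ and $k\ge C\log^2(NHL\Delta/\epsilon^2)$, then $T\ge c\,\ell\Delta/\epsilon^2$.

**Corollary 3.5 (Minimax Complexity).** Fix $\alpha\ge1$, $r\ge2$ and $L,\Delta,\sigma,\kappa$. Let $\epsilon$ be sufficiently small and let $d\ge r(\sigma/\epsilon)^{1/\alpha}$. On the class defined by Assumptions 1–3 and (4), every algorithm needs

$$NHT\gtrsim\frac{rL\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{1+1/\alpha}.$$

If also $N\ge2$ and $r\ge C\log^2(NHL\Delta/\epsilon^2)$, then the optimal number of rounds is

$$\Theta_\alpha\Big(\frac{L\Delta}{\epsilon^2}\Big[1+\frac r{NH}\Big(\frac\sigma\epsilon\Big)^{1+1/\alpha}\Big]\Big),$$

and FedMeZO-VR attains it.

### 3.3 Implications

The table compares the leading stochastic terms, with $n=NHT$ and the other problem constants suppressed.

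| Result | Curvature condition | Rate |
|---|---|---|
| FedMeZO, as stated in [1] | effective rank $r$ | $r^{3/2}n^{-1/2}$ |
| DeComFL and HiSo [3, 4] | effective rank $r$ | $(r/n)^{1/2}$ |
| Corollaries 3.3 and 3.5, $\alpha=1$ | Assumptions 2 and 3 | $\Theta((r/n)^{1/2})$ |
| Corollaries 3.3 and 3.5, $\alpha>1$ | Assumptions 2 and 3, decay (4) | $\Theta_\alpha((r/n)^{2\alpha/(3\alpha+1)})$ |

These results answer **Q2** and **Q3**. Two classes with the same effective rank can have different optimal exponents, and the decay of the small eigenvalues determines which exponent applies. For example, $\alpha=2$ gives $4/7$.

The hard instances also satisfy the hypotheses of [1]. The case $\alpha=1$ therefore shows that those hypotheses alone allow nothing faster than $\sqrt{r/n}$ in high dimension.

The step size chosen in [1] meets that paper's own step-size restriction only when $T\gtrsim L^2dNH^3/r$. The range of $T$ in which (5) holds does not depend on $d$.

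## 4 Proof Outline

Complete proofs are in the appendices.

### 4.1 Proof of Theorem 3.1

We write $v_k=\nabla f(\theta_k)+a_k+M_k$. The term $a_k$ is small in Euclidean norm. The term $M_k$ is a conditionally Gaussian martingale, small in each direction but spread over all $d$ directions. The task is to bound $\langle\nabla f(\theta_k),M_k\rangle$.

During one epoch, motion in directions of curvature below $\lambda\approx L/u$ has a controlled effect on this inner product. A direction of curvature $\lambda_j>\lambda$ needs to be located only to relative precision $\sqrt{\lambda/\lambda_j}$. Describing the iterate to this precision costs about $\sum_j\log(1+\lambda_j/\lambda)$ nats.

Lemma 2.1 makes this precise with two standard tools: PAC-Bayesian change of measure [21] and mixtures of exponential supermartingales [22].

### 4.2 Proof of Theorem 3.4

The hard function has a clock coordinate $t$ that switches its terms on and off. A clock is also used, for another purpose, in [9]. The loss decreases as the clock advances, provided that the point is aligned with a few hidden vectors, which we call keys.

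Keys live on dyadic time scales, so only $O(\log K)$ of them matter at once in a chain of $K$ stages. A missing key reverses the slope in $t$ and so rules out stationarity.

Each stage can be passed only after estimating a $D$-dimensional vector from noisy linear measurements. The noise of different stages is independent, so reusing samples does not reduce the total cost. For part (b), we divide consecutive links between two groups of clients, as in [14, 23].

## 5 Conclusion

We have determined the optimal dimension-free rate of federated zeroth-order optimization under polynomial decay of the Hessian spectrum. The upper bound uses a fixed two-sided Hessian bound and Assumption 3. We do not know whether these can be weakened to the local, one-sided condition of [1] together with spectral decay. The work is theoretical, and we make no claim about the value of $\alpha$ for a particular language model.

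## References

[1] Z. Ling, D. Chen, L. Yao, Y. Li, Y. Shen. On the convergence of zeroth-order federated tuning for large language models. KDD 2024. arXiv:2402.05926.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS 2023.

[3] Z. Li, B. Ying, Z. Liu, C. Dong, H. Yang. Achieving dimension-free communication in federated learning via zeroth-order optimization. ICLR 2025. arXiv:2405.15861.

[4] Z. Li, B. Ying, Z. Liu, C. Dong, H. Yang. Converge faster, talk less: Hessian-informed federated zeroth-order optimization. ICLR 2026. arXiv:2506.02370.

[5] Z. Kou, Z. Chen, J. Yang, C. Shen. Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning. arXiv:2601.09076.

[6] C. Meng, M. Tang, V. W. S. Wong. ZorBA: Zeroth-order federated fine-tuning of LLMs with heterogeneous block activation. arXiv:2603.04436.

[7] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, N. He. DPZero: Private fine-tuning of language models without backpropagation. ICML 2024.

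[8] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT 2023.

[9] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.

[10] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[11] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML 2017.

[12] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[13] T. Gautam, Y. Park, H. Zhou, P. Raman, W. Ha. Variance-reduced zeroth-order methods for fine-tuning language models. ICML 2024.

[14] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS 2022.

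[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[17] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[18] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[19] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[20] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[21] O. Catoni. *PAC-Bayesian Supervised Classification.* IMS Lecture Notes, 2007.

[22] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

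[23] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[24] Z. Qin et al. Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes. ICML 2024.

## Appendix

Appendix A proves Lemma 2.1, Appendix B the upper bounds, and Appendix C the lower bounds. Auxiliary notation is local to each appendix.

## A Full Proof of Lemma 2.1

By polarization and integration along a segment, Assumption 2 gives

$$|\langle\nabla f(x)-\nabla f(x'),y\rangle|\le\|x-x'\|_{\mathcal H}\|y\|_{\mathcal H}.\tag{6}$$

Let $P$ project onto the eigenvectors of $\mathcal H$ with eigenvalue above $\lambda$, and let $Q=I-P$. Since $\min\{x,1\}\le2\log(1+x)$ for $x\ge0$, we have $\operatorname{rank}P\le\operatorname{tr}A\le2\gamma$. Also,

$$\|Qy\|_{\mathcal H}^2\le\lambda\|y\|_A^2\le\lambda\|y\|^2 .$$

Put $W_l=\sum_{l'\le l}c_{l'}^2$ and $W=W_n$. We may assume $\mathbb EW<\infty$. Orthogonality of martingale differences gives

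$$\mathbb E\|PM\|^2\le\mathbb E\|M\|_A^2\le2\gamma\,\mathbb EW .$$

By Young's inequality,

$$\mathbb E\langle Pg,M\rangle\le\tfrac1{16}\mathbb E\|g\|^2+8\gamma\,\mathbb EW.\tag{7}$$

It remains to bound $\langle Qg,M\rangle$.

**Step 1: exponential supermartingales.** For $j\in\mathbb Z$, let $M^j$ and $W^j$ be the parts of the sums $M$ and $W$ over the indices $l$ with $4^{j-1}<W_l\le4^j$. This selection is predictable, and $W^j\le4^j$.

For $p$ in the range of $P$, put $h(p)=Q\nabla f(\theta+p)$. For integers $m\ge0$, define

$$\pi_j=\mathcal N(0,4^j\lambda^{-2}P),\qquad \tau_{j,m}=\frac{2^{-m}4^{-j}}{32},$$

$$Z_{j,m}=\int\exp\Big(\tau_{j,m}\langle h(p),M^j\rangle-\tfrac12\tau_{j,m}^2\|h(p)\|^2W^j\Big)\,\pi_{j+m}(dp).$$

For fixed $p$, the integrand is the final value of a supermartingale that starts at $1$. Hence $\mathbb EZ_{j,m}\le1$. Outside the event $E_j=\{W>4^{j-1}\}$ we have $Z_{j,m}=1$. Therefore

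$$\mathbb E[Z_{j,m}\mathbf 1_{E_j}]\le\mathbb P(E_j).\tag{8}$$

**Step 2: smoothing the displacement.** If $W=0$, then $M=0$. Fix an outcome with $W>0$, and define $J$ by $4^{J-1}<W\le4^J$. Then $M=\sum_{j\le J}M^j$.

Let $\rho$ be the Gaussian law on the range of $P$ with mean $Pw$ and variance $4^J/(\lambda\lambda_i)$ along the $i$-th eigenvector. Put

$$R=\lambda^2\|w\|_A^2+2\gamma4^J .$$

The formula for the divergence between two Gaussians gives

$$\mathrm{KL}(\rho\|\pi_J)=\frac{\lambda^2\|Pw\|^2}{2\cdot4^J}+\frac12\sum_{\lambda_i>\lambda}\Big(\frac\lambda{\lambda_i}-1+\log\frac{\lambda_i}\lambda\Big)\le\frac{R}{2\cdot 4^J}.$$

Moreover,

$$\lambda\,\mathbb E_{p\sim\rho}\|w-p\|_{\mathcal H}^2=\lambda\|Qw\|_{\mathcal H}^2+4^J\operatorname{rank}P\le R .$$

Combining this with (6), we obtain

$$\mathbb E_\rho\|h(p)\|^2\le2\|g\|^2+2R,\qquad \langle Qg,M\rangle\le\mathbb E_\rho\langle h(p),M\rangle+\sqrt R\,\|M\|_A.\tag{9}$$

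**Step 3: change of measure.** The Donsker–Varadhan inequality states that $\mathbb E_\rho\phi\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^\phi$. For $j=J-m$, it yields

$$\mathbb E_\rho\langle h(p),M^j\rangle\le\frac{2^{-m}}{64}\mathbb E_\rho\|h(p)\|^2+32\cdot2^{-m}4^J\big(\mathrm{KL}(\rho\|\pi_J)+\log Z_{j,m}\big).$$

Use $\log Z\le m+e^{-m}Z$ and sum over $m\ge0$. We have $2^{-m}4^J=2^m4^j$ and $4^J\le R$, and $E_j$ holds for every $j\le J$. With (9), this gives

$$\mathbb E_\rho\langle h(p),M\rangle\le\tfrac1{16}\|g\|^2+CR+32\sum_{j\in\mathbb Z}\sum_{m\ge0}4^j(2/e)^mZ_{j,m}\mathbf 1_{E_j}.$$

By (8), the double sum has expectation at most $C\sum_j4^j\,\mathbb P(W>4^{j-1})\lesssim\mathbb EW$.

Finally, $R\le\lambda^2\|w\|_A^2+8\gamma W$ and $\sqrt R\|M\|_A\le R+\|M\|_A^2$. Taking expectations in (9) and adding (7) proves the lemma. ∎

## B Full Proof of the Upper Bounds

### B.1 Proof of Theorem 3.1

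Condition on $\theta_0$. Write

$$b=NH,\quad \Gamma=\Gamma(u),\quad g_k=\nabla f(\theta_k),\quad G=\frac1q\sum_{k<q}\mathbb E\|g_k\|^2,\quad \beta=\mu^2L^2q^2d^3 .$$

All second moments below are finite, by Assumption 1 and induction on $k$.

**Step 1: decomposing the estimator.** Number the probes of the epoch in round order. For a probe $(z_l,\xi_l)$ of client $i$, put

$$p_l=\frac{\nabla F_i(\theta_0,\xi_l)}{qb}\qquad\text{or}\qquad p_l=\frac{\nabla F_i(\theta_k,\xi_l)-\nabla F_i(\theta_{k-1},\xi_l)}{b},$$

according to whether it belongs to the anchor or to tracking round $k$. Let $V=\mathbb E\sum_l\|p_l\|^2$, with the sum over the whole epoch.

By $L$-smoothness, probe $l$ contributes $\langle p_l,z_l\rangle z_l$ plus a remainder. The norm of the remainder is at most $\mu L\|z_l\|^3$ times the weight of the probe, which is $1/(qb)$ or $1/b$. The weights sum to $q$, and $\mathbb E\|z_l\|^6\le15d^3$. The total remainder in $v_k$ therefore has second moment at most $15\beta$.

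Write $z_l=\zeta_l\,p_l/\|p_l\|+\tilde z_l$ with $\tilde z_l\perp p_l$, using any unit vector if $p_l=0$. Given the earlier probes and $\xi_l$, the scalar $\zeta_l$ is standard normal, and $\tilde z_l$ is an independent centered Gaussian with covariance at most $I$. We have

$$\langle p_l,z_l\rangle z_l=\zeta_l^2p_l+c_l\tilde z_l,\qquad c_l=\zeta_l\|p_l\| .$$

Consider the probes that enter $v_k$. The conditional means of their terms $\zeta_l^2p_l$, given the earlier probes, telescope to $g_k$. Hence $\sum\zeta_l^2p_l-g_k$ is a sum of martingale differences, with second moment at most $3V$. Thus

$$v_k=g_k+a_k+M_k,\qquad \mathbb E\|a_k\|^2\le6V+30\beta,\qquad M_k=\sum c_l\tilde z_l .$$

The martingale $M_k$ has the form required in Lemma 2.1, with $\mathcal F_{l-1}$ generated by the earlier probes, $\xi_l$ and $\zeta_l$. It satisfies $\mathbb E\sum c_l^2\le V$. Consequently, for every fixed matrix $0\preceq B\preceq I$,

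$$\mathbb E\|v_k\|_B^2\lesssim\mathbb E\|g_k\|^2+(1+\operatorname{tr}B)V+\beta.\tag{10}$$

**Step 2: descent.** Let $\delta\in(0,1)$ be a small absolute constant. Take $\lambda=\delta L/u$ in Lemma 2.1, so that $\gamma\le\Gamma/\delta$ and $\lambda\eta q=\delta$. By Cauchy–Schwarz and (10),

$$\lambda^2\mathbb E\|\theta_k-\theta_0\|_A^2\le\frac{\delta^2}q\sum_{j<q}\mathbb E\|v_j\|_A^2\lesssim\delta^2(G+\gamma V+\beta).$$

Apply the lemma to $-M_k$ and $w=\theta_k-\theta_0$. Together with $-\langle g_k,a_k\rangle\le\frac18\|g_k\|^2+2\|a_k\|^2$, it gives

$$-\mathbb E\langle g_k,v_k\rangle\le-\tfrac34\mathbb E\|g_k\|^2+C(\delta^2G+\gamma V+\beta).$$

Assumption 2 implies

$$f(\theta_{k+1})\le f(\theta_k)-\eta\langle g_k,v_k\rangle+\tfrac12\eta^2\|v_k\|_{\mathcal H}^2 .$$

Sum over $k$, and use (10) with $B=\mathcal H/L$ and $\eta L\le1$:

$$\frac{\mathbb Ef(\theta_q)-f(\theta_0)}{\eta q}\le-\tfrac34G+C(\delta^2+\eta L)G+C(\Gamma V/\delta+\beta).$$

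Fix $\delta$ small enough. By (1), $\eta L=u/q$ is also small. Hence, for an absolute constant $C_1$,

$$\frac{\mathbb Ef(\theta_q)-f(\theta_0)}{\eta q}\le-\tfrac12G+C_1(\Gamma V+\beta).\tag{11}$$

**Step 3: bounding $V$.** Assumption 3 and Jensen's inequality give

$$\frac1N\sum_i\mathbb E\|\nabla F_i(\theta,\xi)-\nabla F_i(\theta',\xi)\|^2\le L\|\theta-\theta'\|_{\mathcal M}^2 .$$

Using Assumption 1 for the anchor, and then (10) with $B=\mathcal M/L$, we get

$$V\le\frac{\kappa\|g_0\|^2+\sigma^2}{qb}+\frac{L\eta^2}b\sum_{k<q}\mathbb E\|v_k\|_{\mathcal M}^2\le\frac{\kappa\|g_0\|^2+\sigma^2+Cu^2(G+rV+\beta)}{qb}.\tag{12}$$

To bound $\|g_0\|^2$, put $k_1=\lceil q/u\rceil\le q$, so that $\eta Lk_1\le2$. For $k<k_1$, (6) gives

$$\|g_0\|^2\le2\|g_k\|^2+2L\eta^2k_1\sum_{j<k_1}\|v_j\|_{\mathcal H}^2 .$$

Average over $k<k_1$, take expectations and apply (10):

$$\|g_0\|^2\lesssim\frac q{k_1}G+L^2\eta^2k_1\big(qG+k_1(rV+\beta)\big)\lesssim uG+rV+\beta .$$

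Substitute this into (12), multiply by $\Gamma$, and use $r\le\Gamma$:

$$\Gamma V\le\frac{\Gamma\sigma^2}{qb}+C\,\frac{\Gamma u(u+\kappa)}{qb}\,(G+\Gamma V+\beta).$$

If the constant in (1) is large enough, rearranging gives

$$\Gamma V\le\frac{2\Gamma\sigma^2}{qb}+\frac{G+\beta}{4C_1}.$$

Insert this into (11) and recall that $\eta q=u/L$. ∎

### B.2 Proof of Corollaries 3.2 and 3.3

Summing Theorem 3.1 over the epochs gives

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{4L\Delta}{uS}+\frac{C\Gamma(u)\sigma^2}{qNH}+C\mu^2L^2q^2d^3 .$$

For a large absolute constant $C'$, choose

$$S=\Big\lceil\frac{12L\Delta}{u\epsilon^2}\Big\rceil,\qquad q=\Big\lceil C'\Big(u+\frac{\Gamma(u)}{NH}\Big(u^2+\kappa u+\frac{\sigma^2}{\epsilon^2}\Big)\Big)\Big\rceil,\qquad 0<\mu\le\frac{\epsilon}{C'Lqd^{3/2}}.$$

Then (1) holds, each of the three terms is at most $\epsilon^2/3$, and $2qS$ obeys (2). If $\epsilon\le\epsilon_0$, then $u=\sigma/\epsilon$ lies in $[\kappa,L\Delta/\epsilon^2]$, and this choice gives (3).

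For $\alpha=1$ we have $\Gamma(u)\le2ru$. For $\alpha>1$, condition (4) gives

$$\Gamma(u)\le r+\int_0^\infty\log\big(1+u(r/x)^\alpha\big)\,dx=r+\frac{\pi\,r\,u^{1/\alpha}}{\sin(\pi/\alpha)}.$$

The second term of (3) is therefore $O_\alpha\big(\frac{rL\Delta}{\sigma^2NH}(\sigma/\epsilon)^{3+1/\alpha}\big)$. Let $\epsilon^2$ be the right side of (5). For $C_\alpha$ large enough, the number of rounds required by (3) is at most $T$. ∎

## C Full Proof of the Lower Bounds

### C.1 The Hard Instance

Fix an integer $K\ge2$, a noise level $\nu\ge\nu_0$ and an integer $D\ge C\log^2(K\nu)$. Here $\nu_0$ and $C$ are large absolute constants. Put

$$J=\lceil\log_2(K+2)\rceil,\qquad m=\lfloor D/(J+1)\rfloor,\qquad \rho_j=2^{j/2}.$$

The variable $x$ consists of a clock $t\in\mathbb R$ and blocks $w_{j,e}\in\mathbb R^m$ and $y_e\in\mathbb R^D$, for $0\le j\le J$ and $e\in\mathbb Z/9\mathbb Z$. Its dimension is at most $19D$.

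**Cutoffs.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\Phi_{a,b}(s)=\int_{-\infty}^s\Psi(s'-a+1)\Psi(b+1-s')\,ds',\qquad \chi=\Phi_{0,7}',\qquad R=\Phi_{2,5}.$$

The derivative $\Phi_{a,b}'$ lies in $[0,1]$, equals $1$ on $[a,b]$, and vanishes outside $(a-1,b+1)$.

For a unit vector $a$, define the score

$$s(a,w)=2\langle a,w\rangle-\sqrt{1+\|w\|^2}.$$

It satisfies $s\le\|w\|$, $\|\nabla s\|\le3$ and $\|\nabla^2s\|\le(1+\|w\|^2)^{-1/2}$. A positive score implies $\langle a,w\rangle>\|w\|/2$.

**Keys.** A key is a pair $v=(j,i)$ with level $0\le j\le J$ and index $i\in\mathbb Z$. It carries a unit vector $a_v\in\mathbb R^m$. Its birth time, age and score are

$$b_v=i2^j,\qquad \tau_v=t/2^j-i,\qquad s_v=s(a_v,w_{j,\,i\bmod9}).$$

The key is *active* if $\tau_v\in(-1,8)$ and *live* if $\tau_v\in[0,7]$. Each block $w_{j,e}$ has at most one active key.

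**Puzzles.** Puzzle $i\in\mathbb Z$ is a vector $\omega_i\in\mathbb R^D$ with $\frac12\le\|\omega_i\|\le2$. Its score is $\bar s_i=s(\omega_i/\|\omega_i\|,\,y_{i\bmod9})$.

A sample is a sequence $\xi=(\xi_i)$ of independent $\mathcal N(0,I_D/D)$ vectors, each replaced by $0$ if its norm exceeds $2$. Put

$$\Lambda_i(y,\xi)=\nu\sin\langle\omega_i/\nu+\xi_i,\,y\rangle,\qquad \Lambda_i(y)=\mathbb E\Lambda_i(y,\xi).$$

**The loss.** The input to the key $v=(j,i)$ is

$$I_v=\sum_{\substack{v'=(j',i'):\ |j'-j|\le1,\\ b_{v'}\ge b_v}}\chi(\tau_{v'})\Psi(s_{v'})+\mathbf 1[j=J,\ i\le0]+\mathbf 1[j=0]\,\chi(\tau_{(0,i-1)})\Psi(s_{(0,i-1)})\Psi(\bar s_i).$$

We call the last summand the *link into $i$*. Let $U(0)=0$ and $U'(t)=2\Psi(t-K)-1$. For an absolute constant $A$ fixed below, define

$$\begin{aligned}
F(x,\xi)={}&A\Big[U(t)+2\sum_{v=(j,i)}2^j\big(R(\tau_v)-R(\tau_v-1)\big)\Big(1-\Psi\Big(\frac{s_v-1}{\rho_j}\Big)\Big)\Big]\\
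&+\sum_{j,e}\sqrt{1+\|w_{j,e}\|^2}-2\sum_{v=(j,i)}\chi(\tau_v)\big[\Phi_{1,1+\rho_j}(s_v)+\Phi_{-2,1}(s_v)I_v\big]\\
&+\frac12\sum_e\|y_e\|^2-10\sum_i\chi(t-i)\,\Lambda_i(y_{i\bmod9},\xi),
\end{aligned}\tag{13}$$

and let $f=\mathbb EF$. The sums are locally finite and involve only active keys. Viewed as a function of the scores, (13) is nonincreasing in every $s_v$ and every $\bar s_i$.

**Lemma C.1 (Regularity).** We have $f(0)-\inf f\lesssim K$, $\|\nabla F-\nabla f\|\lesssim\nu$ and $\|\nabla^2F\|\lesssim\nu$. For every direction $\delta$ with clock component $\delta_t$,

$$|\delta^\top\nabla^2f\,\delta|\lesssim\nu\delta_t^2+\|\delta\|^2,\qquad \mathbb E\|\nabla^2F\,\delta\|^2\lesssim\nu^2\delta_t^2+(1+\nu^2/D)\|\delta\|^2 .$$

*Proof.* We begin with the puzzle terms. By symmetry,

$$\Lambda_i(y)=\nu\sin(\langle\omega_i,y\rangle/\nu)\,\varphi(y),\qquad \varphi(y)=\mathbb E\cos\langle\xi_i,y\rangle .$$

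Let $\varphi_0(y)=e^{-\|y\|^2/(2D)}$. By the Gaussian tail bound, $\varphi-\varphi_0$ and its first two derivatives are at most $Ce^{-cD}\le1/\nu$ in norm. The factor $\nu\sin(\langle\omega_i,y\rangle/\nu)$ is at most $\min\{\nu,2\|y\|\}$ in absolute value. Both $(1+\|y\|)\|\nabla\varphi_0\|$ and $\|y\|\|\nabla^2\varphi_0\|$ are $O(1)$. Since $\mathbb E\xi_i\xi_i^\top\preceq I/D$, we also have $|1-\varphi|\le\|y\|^2/(2D)$ and $\|\nabla\varphi\|\le\|y\|/D$. The product rule now gives

$$|\Lambda_i|\le\min\{\nu,2\|y\|\},\qquad \|\nabla\Lambda_i\|+\|\nabla^2\Lambda_i\|\lesssim1,\qquad \|\nabla\Lambda_i-\omega_i\|\lesssim\|y\|^2(\nu^{-2}+D^{-1}).\tag{14}$$

Next consider the terms of (13) indexed by keys of level $j$. At any point, $O(1)$ of them are nonzero. They involve the clock, blocks of levels $j-1,j,j+1$, and the blocks $y_e$ if $j=0$. Their second derivatives are $O(2^{-j})$ in the clock, $O(2^{-j/2})$ in the mixed entries, and $O(1)$ in the blocks.

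Only one of these bounds is not immediate. It concerns the term $2^j\rho_j^{-1}\Psi'((s_v-1)/\rho_j)\nabla^2s_v$. This is $O(1)$ because $\Psi'(s)\lesssim\max\{s,0\}$, $s_v\le\|w\|$ and $\|\nabla^2s_v\|\le(1+\|w\|^2)^{-1/2}$.

Hence the level-$j$ terms contribute at most $C(2^{-j}\delta_t^2+\|\delta^{(j)}\|^2)$ to the Hessian form in absolute value, where $\delta^{(j)}$ collects the blocks involved. Each block occurs for at most three levels. Summing over $j$ shows that (13) without its last sum has Hessian $O(1)$. With (14), this proves the bound on $\nabla^2f$.

The last sum has at most nine nonzero terms. Each has gradient $O(\nu)$, and its Hessian maps $\delta$ to a vector of norm

$$O\big(\nu|\delta_t|+|\langle\omega_i+\nu\xi_i,\,\delta_{y_{i\bmod9}}\rangle|\big).$$

This proves the three bounds on $F$.

Finally, $f(0)\lesssim\sum_j2^j\lesssim K$. The three lines of $f$ are bounded below by $-A(K+1)$, $-C\sum_j\rho_j$ and $-C$, respectively. ∎

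**Lemma C.2 (Location of Stationary Points).** If $A$ is a large enough absolute constant and $\|\nabla f(x)\|\le\frac14$, then $K<t<K+1$ and $s_{(0,K)}>1$.

*Proof.* We examine the gradient in the puzzle blocks, the key blocks and the clock.

*Puzzle blocks.* If some puzzle $i\equiv e\pmod 9$ has $t-i\in(-1,8)$, the gradient in $y=y_e$ is

$$y-10\chi(t-i)\nabla\Lambda_i(y)-\beta\nabla\bar s_i,\qquad 0\le\beta\lesssim1 .$$

Otherwise it is $y$. By (14), $\|y\|\lesssim1$, with a constant independent of $A$.

Suppose that $(0,i)$ is live. Since $\nu$ and $D$ are large, (14) gives

$$\Big(1+\frac\beta{\sqrt{1+\|y\|^2}}\Big)y=(10\|\omega_i\|+2\beta)\frac{\omega_i}{\|\omega_i\|}+\varepsilon,\qquad\|\varepsilon\|\le1 .$$

Thus $\|y\|\ge4$, and the angle between $y$ and $\omega_i$ is acute with sine at most $1/5$. It follows that $\bar s_i\ge1.9\|y\|-\|y\|-1\ge1$.

*Key blocks.* Let $v$ be an active key with block $w$, and put $\hat w=w/\sqrt{1+\|w\|^2}$. The gradient in $w$ is

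$$(1+\beta_v)\hat w-2\beta_va_v,\qquad \beta_v=-\partial f/\partial s_v\ge0 .$$

Its component along $a_v$ is at most $1-\beta_v$, so $\beta_v<2$.

Also, $\hat w$ lies within $\frac14$ of the ray through $a_v$. If $s_v<0$, then $-\frac14\le\langle a_v,\hat w\rangle<\frac12$ and $\|\hat w\|^2\le\frac5{16}$. In every case, therefore,

$$s_v=\frac{2\langle a_v,\hat w\rangle-1}{\sqrt{1-\|\hat w\|^2}}>-2 .$$

If $v$ is live, then $\beta_v\ge2\Phi_{1,1+\rho_j}'(s_v)+2\Phi_{-2,1}'(s_v)I_v$. Since $\beta_v<2$, a live key is either *off*, meaning $s_v<1$, or *on*, meaning $s_v>1+\rho_j$. It is on whenever $I_v\ge1$. This gives three rules for live keys:

1. If a key is on, so is every key born no later on the same or an adjacent level.
2. If $(0,i-1)$ is on, so is $(0,i)$.
3. Every key $(J,i)$ with $i\le0$ is on.

*The clock.* Let $\tau_j^*$ be the least age of a live key of level $j$ that is on, or $\infty$ if there is none. By rule 1, the live keys that are off are exactly the younger ones. The sum of $R'(\tau_v)-R'(\tau_v-1)$ over these keys telescopes to $R'(\tau_j^*-1)$, where $R'(\infty)=0$. Keys that are not live do not contribute to the first line of (13). Hence

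$$\partial_tf=A\Big[U'(t)+2\sum_jR'(\tau_j^*-1)\Big]+O(1).$$

The error comes from the last two lines of (13). It is at most $C\sum_j2^{-j}\rho_j+C\sum_e\|y_e\|$, and so is bounded independently of $A$. Fix $A$ so large that the bracket must lie in $(-1,1)$.

If $t\ge K+1$, the bracket is at least $1$. Thus $t<K+1<2^J$, and rule 3 gives $\tau_J^*<1$.

Suppose that $\tau_0^*=\infty$. Let $j<J$ be the largest level with $\tau_j^*>3$. Some key of level $j+1$ and age at most $3$ is on. The level-$j$ key with the same birth time has age at most $6$, and it is on by rule 1. Thus $\tau_j^*\in(3,6]$ and $R'(\tau_j^*-1)=1$. The bracket is again at least $1$, a contradiction.

So $\tau_0^*<\infty$, and rule 2 gives $\tau_0^*<1$. Rule 1 gives $\tau_{j+1}^*<\tau_j^*/2+1$, so $\tau_j^*<2$ for every $j$. The bracket then equals $U'(t)$, which forces $t>K$. The youngest live key of level $0$ is now $(0,K)$, and it is on. ∎

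### C.2 Scaling

Translate $\theta^{\rm init}$ to $0$. For a small absolute constant $c_1$, put

$$D=\lfloor k/19\rfloor,\qquad \ell_0=c_1\ell,\qquad K=\lfloor c_1\ell_0\Delta/\epsilon^2\rfloor .$$

Take $\nu=c_1\sigma/\epsilon$ for part (a) and $\nu=\nu_0$ for part (b). The hypotheses of Theorem 3.4 ensure the conditions on $K,\nu,D$ in Section C.1. In both cases $\ell_0\nu\le c_1\nu_0L$.

Place $x$ in the span of the first $k$ eigenvectors of $\mathcal H$, with the clock along the first eigenvector $e_1$. Let $P_k$ project onto this span. Use the loss

$$\frac{(8\epsilon)^2}{\ell_0}F\Big(\frac{\ell_0\theta}{8\epsilon},\xi\Big),$$

ignoring the unused coordinates. This multiplies gradients by $8\epsilon$ and Hessians by $\ell_0$. For small $c_1$, Lemma C.1 verifies the assumptions.

- *Assumption 1.* The gap is at most $\Delta$, the samples are $L$-smooth, and the gradient variance is at most $\sigma^2$.
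- *Assumption 2.* The Hessian of the mean loss is bounded on both sides by $\frac L2e_1e_1^\top+\frac{\lambda_k}2P_k\preceq\mathcal H$.
- *Assumption 3.* Take
$$\mathcal M=\frac{C\ell_0^2}L\big(\nu^2e_1e_1^\top+(1+\nu^2/D)P_k\big).$$
Then $\mathcal M\preceq LI$ and $\operatorname{tr}\mathcal M\le Cc_1^2(\nu_0^2L+k\lambda_k)\le rL$.

It now suffices to show that the output has unscaled gradient norm above $\frac14$ with probability at least $\frac34$. The scaled gradient then has mean square at least $3\epsilon^2$.

In both parts we fix the algorithm's random seed, treat its output as one last query, and draw all $a_v$ independently and uniformly from the unit sphere. We use the standard cap bound $\mathbb P(\langle a_v,w\rangle>\|w\|/2)\le e^{-m/8}$ for fixed $w$.

### C.3 Proof of Theorem 3.4(a)

All clients use the loss (13). Draw $\omega_1,\dots,\omega_K$ independently from $\mathcal N(0,I_D/D)$, and let the other puzzles be a fixed unit vector. With probability at least $1-CKe^{-cD}$, all norms lie in $[\frac12,2]$, so that the instance is valid.

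Order the $n=4NHT+1$ queries sequentially. Put $n_0=\lfloor D\nu^2/256\rfloor$, and suppose that $9n\le Kn_0$.

A query *charges* puzzle $i$ if $t-i\in(-1,8)$, so it charges at most nine puzzles. A puzzle is *paid* once it has been charged more than $n_0$ times, counting the current query. Let $p\ge0$ be the largest integer such that puzzles $1,\dots,p$ are all paid. Then $p$ never decreases, and $p<K$ throughout.

**A simulated oracle.** The simulation evaluates (13) with untruncated Gaussian $\xi_i$. It sets $s_v=0$ for all keys with $b_v>p$, and $\bar s_i=0$ for all $i>p$. Call a query *bad* if one of the following holds:

1. It uses a component $\xi_i$ of norm above $2$.
2. Some active key with $b_v>p$ has $s_v>0$.
3. $\bar s_{p+1}>0$.

At a query that is not bad, every active key with $b_v>p$ has $I_v=0$. Every other function of its score that occurs in (13) takes the same value as at $s_v=0$. The true and simulated replies therefore agree. It suffices to bound the probability of a bad query in the simulation.

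**Events 1 and 2.** A sample component is independent of the past when it is first used. So event 1 has total probability at most $9ne^{-cD}$.

While $p<b_v$, the simulation does not use $a_v$. At most $9(J+1)$ keys are active at each query. By the cap bound, event 2 has total probability at most $9n(J+1)e^{-m/8}$.

**Event 3.** Fix $1\le i\le K$ and a query number. Stop just before the reply to that query, or before the reply to the query at which puzzle $i$ becomes paid, whichever comes first. Condition on all keys, all other puzzles and all other sample components.

The replies so far depend on $\omega_i$ only through at most $n_0$ adaptive measurements $\langle\omega_i+\nu\xi_i,y\rangle$. Reveal these measurements. Orthonormalize the directions used on each individual sample, and discard the redundant ones. The measurements then take the form $\langle\omega_i,h_l\rangle$ plus fresh $\mathcal N(0,\nu^2/D)$ noise, for adaptively chosen unit vectors $h_l$.

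The posterior of $\omega_i$ is therefore $\mathcal N(\bar\omega,\Sigma)$, with

$$\Sigma^{-1}=D\Big(I+\nu^{-2}\sum_lh_lh_l^\top\Big).$$

The matrix $\Xi=I-D\Sigma$ satisfies $0\preceq\Xi\preceq I$ and $\operatorname{tr}\Xi\le n_0/\nu^2\le D/256$.

For fixed $\vartheta$, compute $\mathbb E\exp(\sqrt D\langle\vartheta,\omega_i\rangle)=e^{\|\vartheta\|^2/2}$ by conditioning on the measurements. This gives

$$\mathbb E\exp\big(\sqrt D\langle\vartheta,\bar\omega\rangle-\tfrac12\vartheta^\top\Xi\vartheta\big)=1 .$$

Integrating over $\vartheta\sim\mathcal N(0,I_D)$ yields

$$\mathbb E\Big[\det(I+\Xi)^{-1/2}\exp\big(\tfrac D2\,\bar\omega^\top(I+\Xi)^{-1}\bar\omega\big)\Big]=1 .$$

Hence $\mathbb Ee^{D\|\bar\omega\|^2/4}\le e^{D/512}$, and Markov's inequality gives $\mathbb P(\|\bar\omega\|>\frac18)\le e^{-D/512}$.

If $\bar s_i>0$ and $\|\omega_i\|\ge\frac12$, then $\langle\omega_i,y/\|y\|\rangle>\frac14$. This requires either $\|\bar\omega\|>\frac18$ or $\langle\omega_i-\bar\omega,y/\|y\|\rangle>\frac18$. Since $\Sigma\preceq I/D$, the latter has probability at most $e^{-D/128}$.

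Puzzle $p+1$ is always unpaid. A union bound over $i$ and the query number shows that event 3 occurs on a valid instance with probability at most $2nKe^{-D/512}$.

**Conclusion.** The probability of an invalid instance or a bad query is at most

$$Cn\big(Je^{-m/8}+Ke^{-cD}\big)\le\tfrac14 .$$

The inequality uses $n\le KD\nu^2$, $m\gtrsim D/\log K$ and $D\ge C\log^2(K\nu)$.

If the output is not bad, then since $K>p$, the key $(0,K)$ is either inactive or has nonpositive score. By Lemma C.2, the gradient norm there exceeds $\frac14$. Averaging over the seed and the hidden vectors gives a fixed valid instance on which this happens with probability at least $\frac34$.

A successful algorithm must therefore have $9n>Kn_0$. This gives $NHT\gtrsim KD\nu^2\gtrsim k\ell\Delta\sigma^2/\epsilon^4$. ∎

### C.4 Proof of Theorem 3.4(b)

Let all puzzles be a fixed unit vector, and use the noiseless function $f$. Divide the clients into groups $0$ and $1$, of sizes $N_0=\lfloor N/2\rfloor$ and $N_1=\lceil N/2\rceil$. A client of group $e$ keeps the link into $i$ only when $i\equiv e\pmod2$, and multiplies it by $N/N_e\le3$.

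The client losses average to $f$. Each differs from $f$ by a function whose gradient and Hessian are $O(1)$. Since $\epsilon\le c\sigma$, the verification in Section C.2 still applies.

Suppose that $T<K$. In round $h$, simulate the oracle of group $e$ by setting $s_v=0$ for all keys with $b_v>p$, where $p\in\{h-1,h\}$ and $p\equiv e\pmod2$. This group lacks the link into $p+1$. Its simulated reply is therefore correct unless an active key with $b_v>p$ has positive score.

Everything that a client has seen in the simulation depends only on keys with $b_v\le p$. The same holds for the output, with $p=T$. By the cap bound, the probability that any query has such a positive score is at most

$$9(4NHK+1)(J+1)e^{-m/8}\le\tfrac14 ,$$

where we use $D\ge C\log^2(NHK)$.

Otherwise, Lemma C.2 shows that the gradient norm at the output exceeds $\frac14$. Averaging as before, a successful algorithm must have $T\ge K\gtrsim\ell\Delta/\epsilon^2$. ∎

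### C.5 Proof of Corollary 3.5

Put $\ell=L\epsilon/\sigma$ and $k=\lfloor\frac r2(\sigma/\epsilon)^{1/\alpha}\rfloor$. Let $\mathcal H$ have one eigenvalue $L$, then $k-1$ eigenvalues $\ell$, and all others zero. It satisfies (4), and its trace is at most $L+rL/2\le rL$. For small $\epsilon$, the hypotheses of Theorem 3.4(a) hold, and that theorem gives the first claim.

For the second claim, let $\mathcal H$ be $L$ times a projection of rank $k=\lfloor r\rfloor$. This matrix also satisfies (4), and Theorem 3.4(b) with $\ell=L$ gives $T\gtrsim L\Delta/\epsilon^2$. Together, the two lower bounds match (3), because $\Gamma(u)=O_\alpha(ru^{1/\alpha})$. ∎
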